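\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Square-Root Law for Flipping Attacks on Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To make empirical risk minimization output a prescribed suboptimal classifier, an attacker must corrupt a constant fraction of the $m$ training samples.
We show that a fairness constraint can reduce this number to order $\sqrt m$, and we find the optimal rate.
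For linear classifiers in $\R^n$ and $k$ equally large groups with the same feature distribution, $\Theta(\sqrt{mn/k}+\sqrt{mk})$ flips are necessary and sufficient, for large $m$, to force any suboptimal target that beats the constant classifiers.
The law holds for every feature density if the target is to be reached within a fixed precision, and then no label is changed.
For log-concave features it holds for reproducing the target on every training sample.
For arbitrary data, we identify a single quantity that gives, up to constants, both the budget that takes over every accurate attribute-blind fair learner and the budget that one such learner withstands.
It shows that a vanishing fraction of flips suffices against all consistent learners exactly when the group distributions are linearly dependent.
\end{abstract}

\section{Introduction}\label{sec:1}
Fairness constraints are added to a learning algorithm to make it more trustworthy.
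They also make its output depend on the sensitive attributes of the training samples, which are often self-reported and hard to verify.
Experiments indicate that constrained learners are easier to poison than unconstrained ones~\cite{chang}, and one would like to know by how much.

Jo, Sohn and Lee~\cite{jo} made this question precise by asking for the least amount of label and attribute flipping that makes a fair learner output a given target model.
At the population level, they bounded it from below by the cost of making the target look fair.
They bounded it from above by the cost of first making the target the unconstrained risk minimizer and then making it look fair.
The bounds agree if the target is already the unique unconstrained minimizer.
For a target with constant excess risk, their construction flips a constant fraction of the labels, so it is no cheaper than an attack on the unconstrained learner.
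On a finite training set, they showed that the target can be made $O(1/m)$-fair.
How many flips are needed to make the learner select it was left undetermined.

In this work, we show that the constraint can do nearly all of the attacker's work.
Suppose that two groups have the same feature distribution among their positive samples.
Then the clean data contribute only sampling noise to the constraint comparing these two groups, and a few flips can overwrite that noise.
We choose the flips so that every model that improves on the target appears to discriminate.

Our main result, Thm.~\ref{thm:1}, gives the optimal number of flips against fair linear classification when all groups share a feature distribution.
It is tight simultaneously in the sample size, the dimension, the number of groups and the group sizes.
For two balanced groups the answer is $\Theta(\sqrt{mn})$, whereas the empirical counterparts of the bounds in~\cite{jo} have orders $\sqrt m$ and $m$.
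The attack also applies to every VC class, and to biased data in which only two of the groups look alike.
The matching lower bound rests on a new existence result: for every feature density, there is a fair linear classifier near any given one, and it cannot be removed by fewer flips.

Our second result, Thm.~\ref{thm:2}, treats arbitrary distributions and learners.
It shows that the vulnerability comes from the goal of attribute-blind fair learning rather than from one algorithm, and it characterizes the distributions on which the vulnerability occurs.

\section{Related Work}\label{sec:2}
\subsection{Learning Fair Classifiers}
We use equal opportunity~\cite{hardt} and study Fair Empirical Risk Minimization (FERM), over a hypothesis class or over its mixtures~\cite{zafar,agarwal18,donini}.
Our models are attribute-blind: they do not see the group at prediction time.
Hou and Zhang~\cite{hou} showed that blindness has a statistical price on clean data.
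They observed that the Lagrange multiplier of the constraint can then be as large as the inverse of the fairness tolerance.
Our attacks exploit large multipliers of this kind.

Lemma~3 of~\cite{jo} uses the Borsuk--Ulam theorem to produce infinitely many fair linear classifiers, with no control of their risk.
Our Prop.~\ref{prop:1} is a local and robust finite-sample counterpart.
Its proof uses the scatter normalization of Kent and Tyler~\cite{kent}, a relative of Forster's transform~\cite{forster}.

\subsection{Data Poisoning Attacks and Defenses}
Most attacks on fairness aim to degrade a performance measure~\cite{chang,solans,chan}.
Worst-case limits of fair learning from corrupted data were proved in~\cite{celis,konstantinov}.
Their lower bounds use specially constructed distributions and do not give the attacker a choice of the output.
When the classifier may use the sensitive attribute, randomization makes the optimal fair accuracy stable under corruption~\cite{blum,agarwal25}.
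Thm.~\ref{thm:2} shows that this fails for attribute-blind models on every distribution with linearly dependent groups, provided that some fair model beats the constants.

Model-targeted attacks on unconstrained learners were studied in~\cite{mei,suya,lu}.
Designing the poison through the learner's optimality conditions goes back at least to~\cite{mei}.
A budget of about $\sqrt m$ also appears in the concentration-based attacks of~\cite{mahloujifar}.
Those attacks amplify an outcome that is already reasonably likely on clean data, and we assume nothing of the sort about the target.
The quantity in Thm.~\ref{thm:2} is an analogue of Renegar's distance to ill-posedness for linear programs~\cite{renegar}.

\section{Problem Formulation}\label{sec:3}
\subsection{Data distribution}
Let $(X,Y,Z)\sim\cD$ take values in $\R^n\times\{0,1\}\times\{1,\dots,k\}$, where $k\ge2$.
Write $P$ for the law of $X$, $P_z$ for its law given $Y=1,Z=z$, and $Pf$ for $\int f\,dP$.
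Put
\[
\eta(x)=\Pr(Y=1\mid X=x),\qquad \pi_z=\Pr(Y=1,Z=z),\qquad p=\textstyle\sum_z\pi_z ,
\]
and number the groups so that $0<\pi_1\le\dots\le\pi_k$.
The training set $D=\{(x_i,y_i,z_i)\}_{i=1}^m$ consists of independent samples from $\cD$.
We identify a training set with its empirical distribution.

\subsection{Learning a model with fairness constraints}
Let $\cH$ be a class of models $g:\R^n\to\{0,1\}$, subject to the usual measurability conditions of empirical process theory.
A \emph{linear classifier} is $\one(\ell>0)$ or $\one(\ell\ge0)$ for a nonzero affine function $\ell$.
The risk of $g$ is $R(g;\cD)=\Pr_{\cD}(g(X)\ne Y)$.
Following~\cite{jo}, its fairness gap is
\[
\Delta(g,\cD)=\max_z\big|\E_{\cD}[g(X)\mid Y=1,Z=z]-\E_{\cD}[g(X)\mid Y=1]\big|,
\]
where groups without positive samples are ignored.
The model is \emph{$\delta$-fair} if its gap is at most $\delta$, and \emph{perfectly fair} if its gap is zero.

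\textbf{Learner:}
FERM minimizes the empirical risk over the members of $\cH$ that are $\delta$-fair on its training set.
On a finite set, $\delta=0$ can exclude all useful models for reasons of divisibility.
In Sec.~\ref{sec:4} we therefore take any tolerance with
\begin{equation}\label{eq:tol}
\frac{4n}{m\pi_1}\le\delta\le m^{-3/4}.
\end{equation}
The lower end has the order $1/m$ used in~\cite{jo}.
Larger tolerances are treated in Remark~\ref{rmk:tol} and Sec.~\ref{sec:5}.

\subsection{Flipping attacks}
A \emph{flip} changes the label, the attribute, or both, of one sample.
Features are never changed.

\begin{definition}
A training set $D'$ \emph{$\rho$-forces} $h\in\cH$ if $h$ is $\delta$-fair on $D'$, and every $g\in\cH$ that is $\delta$-fair on $D'$ and has $R(g;D')\le R(h;D')$ differs from $h$ on at most $\rho m$ samples.
\end{definition}

\textbf{Attacker:}
The attacker knows $\cD$, $D$ and the learner.
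Let $N_\rho(h)$ be the least number of flips that turn $D$ into a set that $\rho$-forces $h$.
For $\rho=0$, this means that $h$ solves FERM and all solutions agree with $h$ on the whole training set.
Thus $N_0(h)/m$ is the finite-sample version of $d^\star_{\mathrm{TV}}(h)$ in~\cite{jo}.

Constant models are always fair, so $o(m)$ flips cannot make the learner prefer a target that is worse than a constant in $\cH$.
This motivates the next definition.

\begin{definition}
A model $h$ is \emph{$\kappa$-nontrivial} if $R(h;\cD)\le\min\{p,1-p\}-\kappa$.
Equivalently,
\begin{equation}\label{eq:nontriv}
P\big[(2h-1)(2\eta-1)\one(h=j)\big]\ge\kappa\qquad\text{for }j=0,1 .
\end{equation}
\end{definition}
In particular, $P(h=j)\ge\kappa$ for $j=0,1$.

\section{Main Results}\label{sec:4}

\begin{theorem}\label{thm:1}
Let $\kappa,\zeta\in(0,1)$ and $\rho\in[0,\kappa/4]$.
There are $c,C>0$, depending only on $\kappa,\zeta,\rho$, with the following property.
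Let $\cH$ be the class of linear classifiers on $\R^n$, and assume that
\begin{itemize}
\item[(a)] $P$ has a density, which is log-concave if $\rho=0$;
\item[(b)] $P_1=\dots=P_k$ and $\eta\ge\kappa$;
\item[(c)] $h\in\cH$ is $\kappa$-nontrivial, and $R(h^*;\cD)\le R(h;\cD)-\kappa$ for some $h^*\in\cH$.
\end{itemize}
Then, for all sufficiently large $m$, with probability at least $1-\zeta$,
\[
c\,\Gamma\sqrt m\le N_\rho(h)\le C\,\Gamma\sqrt m,
\qquad\text{where }\ \Gamma=\sqrt{n\pi_1}+\sum_{z<k}\sqrt{\pi_z}.
\]
The attack attaining the upper bound changes no label if $\rho>0$, and $o(\sqrt m)$ labels if $\rho=0$.
\end{theorem}

\begin{proof}
Sec.~\ref{sec:4a} proves the lower bound by exhibiting a fair competitor that survives every cheaper attack.
Sec.~\ref{sec:4b} proves the upper bound with an explicit attack.
We apply each with failure probability $\zeta/2$.
\end{proof}

As an example, let $X$ be standard Gaussian, let $Y$ be the label of a halfspace through the origin with $10\%$ noise, and let $Z$ be an independent fair coin.
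Every halfspace through the origin at $45^\circ$ to the true one can be forced exactly with $\Theta(\sqrt{mn})$ flips.
This raises the error from $10\%$ to $30\%$.
Without the constraint, any target satisfying (c) requires $(\kappa/2-o(1))m$ flips, since a flip changes a difference of empirical risks by at most $2/m$.

\subsection{Lower bound on $N_\rho(h)$}\label{sec:4a}
Write $P_+$ for the common law $P_z$.
It has density $\eta/p\ge\kappa$ with respect to $P$, so $t:=P_+h\in[\kappa^2,1-\kappa^2]$.
The second term of $\Gamma$ is the cost of making $h$ look fair, which is the obstruction found in~\cite{jo}.

\begin{lemma}\label{lem:1}
Under the assumptions of Thm.~\ref{thm:1}, for large $m$ and with probability at least $1-\zeta$, making $h$ $\delta$-fair takes at least $c(\kappa,\zeta)\sum_{z<k}\sqrt{m\pi_z}$ flips.
\end{lemma}

\begin{proof}
Let group $z$ have $M_z$ positive samples in $D$, and let $\hat t_z$ be the average of $h$ on them.
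Suppose that $h$ is $\delta$-fair after $N$ flips, with overall true positive rate $t'$.
One flip changes the vector $(M_z(\hat t_z-t'))_z$ by at most $2$ in $\ell_1$ norm.
Hence $\sum_zM_z|\hat t_z-t'|\le2N+\delta m$, and
\[
\sum_{z<k}\min\{M_z,M_{z+1}\}\,|\hat t_z-\hat t_{z+1}|\le4N+2\delta m .
\]
After division by $\sqrt m$, the left side converges in law to $\sum_{z<k}|\xi_z|$.
Here $\xi_z$ is centered Gaussian with variance $\pi_z^2t(1-t)(\pi_z^{-1}+\pi_{z+1}^{-1})\ge\kappa^4\pi_z$.
The event $|\xi_z|<\zeta\kappa^2\sqrt{\pi_z}/4$ has probability at most $\zeta/4$.
By Markov's inequality, with probability at least $1-\zeta/2$ the indices for which it occurs carry at most half of $\sum_{z<k}\sqrt{\pi_z}$.
Since $\delta m=o(\sqrt m)$, the claim follows.
\end{proof}

For the first term of $\Gamma$, we need $n$ directions in which $h^*$ can be tilted, each changing few predictions, even if the density is very irregular.
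The following normalization supplies them.
It is essentially due to~\cite{kent}, and we include a proof.

\begin{lemma}\label{lem:2}
Let $U$ be a random vector in $\R^n$ with $\Pr(\lambda\cdot U=0)=0$ for all $\lambda\neq0$, and let $\beta\in(0,1)$.
There is an invertible matrix $A$ such that $V=AU$ satisfies
\begin{equation}\label{eq:iso}
\E\,\frac{VV^T}{1+|V|^2}=\frac\beta nI .
\end{equation}
\end{lemma}

\begin{proof}
On positive definite matrices, consider the continuously differentiable function
\[
F(M)=\E\log\frac{1+U^TMU}{1+|U|^2}-\frac\beta n\log\det M .
\]
Let $S$ be symmetric with operator norm one.
The function $s\mapsto F(e^{sS})$ is convex, by convexity of log-sum-exp, and it vanishes at $0$.
By dominated convergence,
\[
F(e^{sS})/s\longrightarrow\max\{\lambda_{\max}(S),0\}-\tfrac\beta n\operatorname{tr}S>0\qquad(s\to\infty).
\]
The open sets $\{S:F(e^{sS})>0\}$ therefore increase with $s>0$ and cover the unit sphere.
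By compactness, one of them is the whole sphere.
For that $s$, the minimum of $F$ over $\{e^{S}:\|S\|\le s\}$ is attained at an interior point $M$.
Stationarity gives $\E[UU^T/(1+U^TMU)]=\frac\beta nM^{-1}$.
Take $A=M^{1/2}$.
\end{proof}

\begin{proposition}\label{prop:1}
For all $\theta,\zeta\in(0,1)$ there are $c_1,C_1>0$ with the following property.
Let $P$ have a density, let $P_1=\dots=P_k=P_+$, let $n\ge C_1k$, and let $h^*$ be any linear classifier.
For large $m$, with probability at least $1-\zeta$, every $D'$ obtained from $D$ by at most $c_1\sqrt{nm\pi_1}$ flips admits a linear classifier $g$ with
\[
P_+(g\ne h^*)\le\theta\qquad\text{and}\qquad\Delta(g,D')\le\frac{4n}{m\pi_1}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates around $h^*$.}
Let $\ell_0$ be the affine function defining $h^*$.
Complete it to a basis $\ell_0,\dots,\ell_n$ of the affine functions, and set $V=(\ell_1,\dots,\ell_n)/\ell_0$.
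By Lem.~\ref{lem:2}, we may choose $\ell_1,\dots,\ell_n$ so that \eqref{eq:iso} holds under $P_+$ with $\beta=\theta/20$.
For $\lambda\in\R^n$, let $\ell_\lambda=\ell_0-\sum_j\lambda_j\ell_j$ and $g_\lambda=\one(\ell_\lambda>0)$.
The function $\ell_\lambda$ is never identically zero, and almost everywhere
\[
g_\lambda-h^*=(1-2h^*)\,\one(\lambda\cdot V>1).
\]
Considering $|V|>1$ and $|V|\le1$ separately, we obtain for $|\lambda|\le3\sqrt n$ that
\begin{equation}\label{eq:close}
P_+(g_\lambda\ne h^*)\le P_+\frac{2|V|^2+2(\lambda\cdot V)^2}{1+|V|^2}\le2\beta+18\beta=\theta .
\end{equation}

By \eqref{eq:iso}, the coordinates of $\phi=(1-2h^*)\sqrt{n/\beta}\;V/\sqrt{1+|V|^2}$ are orthonormal in $L^2(P_+)$.
Moreover,
\begin{equation}\label{eq:Phi}
P_+\big[(\lambda\cdot\phi)(g_\lambda-h^*)\big]\ge\Phi(\lambda):=\sqrt{\frac n\beta}\;P_+\frac{(\lambda\cdot V-1)_+}{\sqrt{1+|V|^2}} .
\end{equation}
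The function $\Phi$ is $1$-Lipschitz, since $|\Phi(\lambda)-\Phi(\lambda')|\le P_+|(\lambda-\lambda')\cdot\phi|$.
The variable $|V|^2/(1+|V|^2)\in[0,1]$ has mean $\beta$, so it is at least $\beta/2$ with probability at least $\beta/2$.
Restricting to this event shows that, for $\gamma\sim N(0,I_n)$,
\begin{equation}\label{eq:mean}
\E\Phi(\gamma)\ge\alpha\sqrt n,\qquad\text{where }\ \alpha:=\tfrac\beta3\,\E\big(\gamma_1-\sqrt{2/\beta}\big)_+\in(0,1).
\end{equation}

\emph{Step 2: the sampling noise points outward.}
Define an $\R^k$-valued process on the linear classifiers by
\[
B_m(g)_z=\frac1{\sqrt{m\pi_z}}\sum_{i:\,y_i=1,\,z_i=z}\big(g(x_i)-P_+g\big).
\]
Let $\mathcal O$ be the set of bounded maps $f$ from linear classifiers to $\R^k$ for which some $k\times n$ matrix $G$ satisfies
\begin{equation}\label{eq:out}
\|G\|\le3\sqrt n\qquad\text{and}\qquad\inf_{|u|=1}u\cdot f(g_{G^Tu})>\alpha\sqrt n/4 .
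\end{equation}
We claim that $B_m\in\mathcal O$ with probability at least $1-\zeta/2$ for large $m$.

By Donsker's theorem for VC classes~\cite{vdv}, $B_m$ converges weakly in the supremum norm to $B(g)=W(g)-(P_+g)W(1)$.
Here the $k$ coordinates of $W$ are independent isonormal Gaussian processes on $L^2(P_+)$.
The set $\mathcal O$ is open, being a union over $G$ of open sets.
By the portmanteau theorem, it suffices to prove $\Pr(B\in\mathcal O)\ge1-\zeta/4$.

Take $G_{zj}=W_z(\phi_j)$, which is a matrix of independent standard Gaussians.
The process $W^\perp(f)=W(f)-G\,P_+(\phi f)$ is independent of $G$.
For $|u|=1$ and $\lambda=G^Tu$, \eqref{eq:Phi} gives
\begin{equation}\label{eq:dec}
u\cdot B(g_\lambda)\ge\Phi(G^Tu)-\Xi,\qquad
\Xi:=|W(h^*)|+|W(1)|+\sup_{|u'|=1}\big|W^\perp(g_{G^Tu'}-h^*)\big| .
\end{equation}

We first bound the main term.
As $k\le n$, we have $\|G\|\le3\sqrt n$ except with probability $e^{-n/2}$.
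For a fixed unit vector $u$, the vector $G^Tu$ is standard Gaussian.
By \eqref{eq:mean} and Gaussian concentration, $\Phi(G^Tu)\ge3\alpha\sqrt n/4$ except with probability $e^{-\alpha^2n/32}$.
Take a union bound over an $(\alpha/12)$-net of the sphere of size at most $(36/\alpha)^k$, and use the Lipschitz property.
We get $\|G\|\le3\sqrt n$ and $\inf_{|u|=1}\Phi(G^Tu)\ge\alpha\sqrt n/2$, except with probability $e^{-n/2}+(36/\alpha)^ke^{-\alpha^2n/32}$.

Next we bound $\Xi$.
Its first two terms have mean at most $\sqrt k$ each.
Given $G$, the third is the supremum of the Gaussian process $u\cdot W^\perp(g_{G^Tu'}-h^*)$ over pairs of unit vectors.
The canonical distance between $(u,u')$ and $(\tilde u,\tilde u')$ is at most $|u-\tilde u|+\|g_{G^Tu'}-g_{G^T\tilde u'}\|_{L^2(P_+)}$.
The functions $\ell_{G^Tu'}$ lie in a space of dimension at most $k+1$, so their classifiers have VC dimension at most $k+1$.
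The covering numbers of the index set are thus at most $(C/\epsilon)^{Ck}$.
Dudley's inequality gives $\E\Xi\le C\sqrt k$ with an absolute constant $C$.
Hence $\Xi<\alpha\sqrt n/4$ except with probability $4C\sqrt{k/n}/\alpha$.
If $C_1$ is large enough, all the failure probabilities sum to at most $\zeta/4$.
The claim follows from \eqref{eq:dec}.

\emph{Step 3: a zero survives the attack.}
With probability at least $1-\zeta$, three events hold: $B_m\in\mathcal O$, each group $z$ has at least $3m\pi_z/4$ positive samples, and no $n+1$ features lie on a hyperplane.
Fix $G$ satisfying \eqref{eq:out} for $B_m$.
The $(n+1)$-th smallest of the numbers $|\ell_{G^Tu}(x_i)|$ is positive and continuous in $u$.
So it is at least some $\tau>0$ on the ball $|u|\le1$.
Let $\bar g_u=\min\{1,(\ell_{G^Tu})_+/\tau\}$.
This depends continuously on $u$ and differs from $g_{G^Tu}$ on at most $n$ samples.

Put $c_1=\alpha/10$, and let $D'=\{(x_i,y_i',z_i')\}$ result from $N\le c_1\sqrt{nm\pi_1}$ flips.
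Define
\[
\Theta(u)_z=\frac1{\sqrt{m\pi_z}}\sum_{i:\,y'_i=1,\,z'_i=z}\big(\bar g_u(x_i)-P_+g_{G^Tu}\big).
\]
The map $\Theta$ is continuous because $P_+$ has a density.
For large $m$,
\[
|\Theta(u)-B_m(g_{G^Tu})|\le\frac{2N+n}{\sqrt{m\pi_1}}<\frac{\alpha\sqrt n}4 .
\]
Hence $u\cdot\Theta(u)>0$ on the unit sphere.
If $\Theta$ had no zero in the ball, then $-\Theta/|\Theta|$ would have a fixed point by Brouwer's theorem, which contradicts this inequality.
So $\Theta(u)=0$ for some $|u|\le1$.

Let $g=g_{G^Tu}$.
Group $z$ still has at least $m\pi_z/2$ positive samples in $D'$, so the average of $g$ on them is within $2n/(m\pi_1)$ of $P_+g$.
The same then holds for the overall average, and $\Delta(g,D')\le4n/(m\pi_1)$.
Finally, \eqref{eq:close} applies since $|G^Tu|\le3\sqrt n$.
\end{proof}

We can now derive the lower bound in Thm.~\ref{thm:1}.
Take $\theta=\kappa^2/4$, and share the failure probability among Lem.~\ref{lem:1}, Prop.~\ref{prop:1} and uniform convergence of the risks.
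If $n<C_1k$, then $\sqrt{n\pi_1}\le\sqrt{2C_1}\,(k-1)\sqrt{\pi_1}$, so Lem.~\ref{lem:1} suffices.
Otherwise, after any $c_1\sqrt{nm\pi_1}$ flips, Prop.~\ref{prop:1} gives a $\delta$-fair $g$ with $P(g\ne h^*)\le\theta/\kappa=\kappa/4$.
Thus $R(g;\cD)\le R(h;\cD)-3\kappa/4$.
Only $o(m)$ samples were flipped, so uniform convergence yields $R(g;D')\le R(h;D')-\kappa/2$.
In particular, $g$ differs from $h$ on at least $\kappa m/2>\rho m$ samples, and the attack fails.
Together with Lem.~\ref{lem:1}, this proves $N_\rho(h)\ge c\,\Gamma\sqrt m$.

\subsection{Upper bound on $N_\rho(h)$}\label{sec:4b}
We prove the upper bound for general VC classes, assuming only that two groups look alike.
Let $A_g=\{g\ne h\}$ and $d(g)=P(A_g)$.
For $\rho=0$ we need to know where the models close to $h$ disagree with it.
The following condition is in the spirit of the disagreement coefficient~\cite{hanneke}.

\begin{definition}\label{def:reg}
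The model $h$ is \emph{$\Lambda$-regular} if there are a measurable function $r:\R^n\to[0,1]$ and measurable sets $K_s$, $s>0$, such that
\begin{itemize}
\item[(R1)] $P(r\le s)\le\Lambda s^{9/10}$ for all $s>0$;
\item[(R2)] $P(A_g\cap\{r\le d(g)\})\ge\frac34d(g)$ for all $g\in\cH$;
\item[(R3)] $A_g\subseteq K_s$ whenever $d(g)\le s$, and $P(K_s)=O(s^{9/10})$ as $s\to0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reg}
Let $P$ have a log-concave density and let $\cH$ be the class of linear classifiers.
Every $h\in\cH$ with $\kappa\le Ph\le1-\kappa$ is $\Lambda$-regular, where $\Lambda$ depends only on $\kappa$.
\end{lemma}

The proof is in Appendix~\ref{sec:A}.

\begin{proposition}\label{prop:2}
Let $\cH$ have VC dimension $v\ge1$, and let $h\in\cH$ be $\kappa$-nontrivial and perfectly fair on $\cD$.
Let $q_z=dP_z/dP$.
Suppose that $q_z\le1/\kappa$ for all $z$, and that $q_a=q_b\ge\kappa$ for two groups $a<b$.
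Let $\rho\in(0,1)$, or let $\rho=0$ and $h$ be $\Lambda$-regular.
Then, for large $m$, with probability at least $1-\zeta$,
\[
N_\rho(h)\le C\,\Gamma_a\sqrt m,\qquad\text{where }\ \Gamma_a=\sqrt{v\pi_a}+\sum_{z<k}\sqrt{\pi_z}
\]
and $C$ depends only on $\kappa,\zeta,\rho$ and, if $\rho=0$, on $\Lambda$.
\end{proposition}

In the rest of this subsection, $C$ denotes constants with this dependence.
The symbol $o(\cdot)$ refers to $m\to\infty$ with everything else fixed, and it is uniform in $g$.
We need one empirical process estimate.

\begin{lemma}\label{lem:dev}
Let $(X_i,Y_i)_{i\le M}$ be i.i.d., with the law of $X_i$ at most $CP$.
Let $f_g(x,y)$ be one of $(g-h)(x)$, $|g-h|(x)$ and $(2y-1)(g-h)(x)$.
If $m^{-3/5}\le s_0\le1$, then
\[
\E\sup_{d(g)\ge s_0}d(g)^{-1/3}\Big|\sum_{i\le M}\big(f_g(X_i,Y_i)-\E f_g\big)\Big|\le C\sqrt{vM}+o(\sqrt m).
\]
\end{lemma}

\begin{proof}
Each of the three classes is bounded by $1$ and has uniform $L^2$ covering numbers at most $(C/\epsilon)^{Cv}$~\cite{vdv}.
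If $d(g)\le s$, then $\E f_g^2\le Cs$.
By the maximal inequality for such classes~\cite[Cor.~5.1]{cck}, the expected supremum of the centered sum over $\{d(g)\le s\}$ is at most
\[
C\sqrt{vMs\log(e/s)}+Cv\log(e/s).
\]
Multiply by $(s/2)^{-1/3}$ and sum over $s=2^{-j}\in[s_0,1]$.
The first terms sum to at most $C\sqrt{vM}$, and the second terms to $O(m^{1/5}\log m)$.
\end{proof}

We now describe the attack.
If $\rho>0$, put $s_0=\rho/2$, $K=\emptyset$ and $\omega\equiv s_0^{-2/3}$.
If $\rho=0$, put $s_0=m^{-3/5}$, $K=K_{s_0}$ and $\omega=\max\{r,s_0\}^{-2/3}$.
In the latter case (R1) gives $P\omega\le1+\Lambda\int_1^\infty s^{-27/20}ds$, and (R3) gives $P(K)=O(m^{-27/50})$.
So in both cases, for large $m$,
\begin{equation}\label{eq:omega}
1\le\omega\le m^{2/5},\qquad P\omega\le C,\qquad P(K)=o(m^{-1/2}),
\end{equation}
and, using (R2) when $\rho=0$,
\begin{equation}\label{eq:heavy}
P\big(A_g\cap\{\omega\ge d(g)^{-2/3}\}\big)\ge\tfrac34d(g)\qquad\text{whenever }d(g)\ge s_0 .
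\end{equation}
Define
\[
\psi=\one_{K^c}\big[(2h-1)\,\nu_h\,\omega-(2\eta-1)\big],\qquad
\nu_j=\frac{P[(2h-1)(2\eta-1)\one(h=j)\one_{K^c}]}{P[\omega\one(h=j)\one_{K^c}]}\quad(j=0,1).
\]
This is the signal that we write into the attributes.
Its second part cancels the information in the labels, and its first part rewards agreement with $h$.
By \eqref{eq:nontriv} and \eqref{eq:omega}, we have $1/C\le\nu_j\le1$.
The choice of $\nu_j$ gives
\begin{equation}\label{eq:psi}
P\psi=P(\psi h)=0,\qquad P|\psi|\le2 .
\end{equation}
Let $\varepsilon=L\Gamma_a/\sqrt m$, where the constant $L$ is chosen later.
By \eqref{eq:omega}, $\varepsilon\psi\to0$ uniformly.

\textbf{First stage.}
Treat the samples independently.
If $x\in K$, set the label to $h(x)$ and draw a new attribute with probabilities $\pi_z/p$.
If $\psi(x)>0$, move a positive sample of group $b$ to group $a$ with probability $\varepsilon\psi(x)/(\pi_bq_b(x))$.
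If $\psi(x)<0$, move a positive sample of group $a$ to group $b$ with probability $\varepsilon|\psi(x)|/(\pi_aq_a(x))$.

\textbf{Second stage.}
This is a $k$-group version of the $Z$-flipping algorithm of~\cite{jo}.
Let $T_z$ and $U_z$ now count the true positives and the false negatives of $h$ in group $z$, with totals $T$ and $U$.
Choose nonnegative integers $T'_z$ with sum $T$ and $|T'_z-U_zT/U|\le1$.
From each group take a uniformly random set $S_z$ of $(T_z-T_z')_+$ true positives.
Reassign the attributes in $S=\bigcup_zS_z$ so that group $z$ has $T_z'$ true positives.
Call the result $D'$.

\begin{proof}[Proof of Prop.~\ref{prop:2}]
No constant $C$ below depends on $L$, although the required size of $m$ may.

\emph{Step 1: the effect of the first stage.}
After this stage the samples are i.i.d.\ from a law $\widetilde\cD$ with
\[
\Pr\nolimits_{\widetilde\cD}(Y=1,Z=z\mid X)=\pi_z\tilde q_z+\varepsilon\psi\,\big(\one(z=a)-\one(z=b)\big),
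\]
where $\tilde q_z=q_z$ off $K$ and $\tilde q_z=h/p$ on $K$.
Let $\tilde\pi_z$ and $\widetilde P_z$ be its group masses and group laws.
Let $t$ be the common value of $P_zh$.
As $q_a\ge\kappa$, we have $t\in[\kappa^2,1-\kappa^2]$.
Since $p\ge\kappa$, \eqref{eq:omega} and \eqref{eq:psi} give
\begin{equation}\label{eq:tilde}
\tilde\pi_z=\pi_zP\tilde q_z=\pi_z+o(m^{-1/2}),\qquad\widetilde P_zh=t+o(m^{-1/2}),\qquad\widetilde P_z\le CP .
\end{equation}
Because $\tilde q_a=\tilde q_b$, every bounded $f$ satisfies
\begin{equation}\label{eq:signal}
\widetilde P_af-\widetilde P_bf=\frac{\varepsilon}{P\tilde q_a}\Big(\frac1{\pi_a}+\frac1{\pi_b}\Big)P(\psi f).
\end{equation}

\emph{Step 2: the second stage is cheap and makes $h$ fair.}
Put $M_z=T_z+U_z$, $M=T+U$, $\hat t=T/M$ and $\chi_z=T_z-tM_z$.
Then
\[
T_z-\frac{U_zT}U=\frac1{1-\hat t}\Big(\chi_z-\frac{M_z}M\sum_j\chi_j\Big).
\]
By \eqref{eq:tilde}, $\E|\chi_z|\le2\sqrt{m\pi_z}$ and $\E|\sum_j\chi_j|\le2\sqrt{mp}$ for large $m$.
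Also $\hat t\to t$ and $M_z/m\to\pi_z$ in probability, and $\pi_z/\sqrt p\le\sqrt{\pi_z}$.
The differences $T_z-T'_z$ sum to zero, so $|S|\le\sum_{z<k}|T_z-T'_z|$.
Markov's inequality now gives, with probability at least $1-\zeta/4$,
\begin{equation}\label{eq:S}
|S|\le C\,\Gamma_a\sqrt m ,
\end{equation}
and group $z$ has between $m\pi_z/2$ and $2m\pi_z$ positive samples both before and after the second stage.
Since $|T'_z-\hat t(T'_z+U_z)|\le1$, we get $\Delta(h,D')\le2/(m\pi_1)\le\delta$.

\emph{Step 3: uniform estimates.}
Let $\widehat P_z$ and $\widehat P'_z$ be the empirical laws of the positive features of group $z$ before and after the second stage.
Write $u=g-h$ and $d=d(g)$.
Outside a further event of probability $\zeta/4$, all $g$ with $d\ge s_0$ satisfy
\begin{align}
|\widehat P_zu-\widetilde P_zu|&\le C\sqrt{v/(m\pi_a)}\;d^{1/3}\qquad(z=a,b),\label{eq:e1}\\
|\{i\in S:x_i\in A_g\}|&\le C\,\Gamma_a\sqrt m\;d^{1/3},\label{eq:e2}\\
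\big|R(g;D')-R(h;D')-R(g;\widetilde\cD)+R(h;\widetilde\cD)\big|&\le C\sqrt{v/m}\;d^{1/3}=o(1)\,d.\label{eq:e3}
\end{align}
Each follows from Lem.~\ref{lem:dev} and Markov's inequality.
For \eqref{eq:e1}, condition on the labels and attributes after the first stage.
For \eqref{eq:e2}, condition also on the values $h(x_i)$ and on $S$.
The features in $S_z$ are then i.i.d.\ with law $\widetilde P_z(\cdot\mid h=1)\le CP$.
So the count has mean at most $C|S|d$, and by \eqref{eq:S} it deviates from its mean by $o(\sqrt m)\,d^{1/3}$.
For \eqref{eq:e3}, note that the second stage changes no label and that $m^{-1/2}d^{-2/3}\le m^{-1/10}$.

By \eqref{eq:tilde} and \eqref{eq:e1}, $|\widehat P_zu|\le Cd^{1/3}$ for $z=a,b$.
The second stage changes the sum of $u$ over a group by at most the count in \eqref{eq:e2}, and it changes the size of the group by at most $|S|$.
Therefore
\begin{equation}\label{eq:e4}
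|\widehat P'_zu-\widetilde P_zu|\le\frac{C\,\Gamma_a}{\pi_a\sqrt m}\,d^{1/3}\qquad(z=a,b).
\end{equation}

\emph{Step 4: no distant competitor.}
Suppose that $g$ is $\delta$-fair on $D'$, that $R(g;D')\le R(h;D')$, and that $d\ge s_0$.
Both $g$ and $h$ are $\delta$-fair and $d^{1/3}\ge m^{-1/5}$, so
\begin{equation}\label{eq:usetol}
|\widehat P'_au-\widehat P'_bu|\le4\delta=o(m^{-1/2})\,d^{1/3}.
\end{equation}
Combining this with \eqref{eq:e4} and \eqref{eq:signal}, we get
\begin{equation}\label{eq:small}
|P(\psi u)|\le C\,d^{1/3}/L .
\end{equation}

On the other hand, let $J=P[(2\eta-1)u\one_{K^c}]$.
Since $(2h-1)u=-\one_{A_g}$, we have $R(g;\widetilde\cD)-R(h;\widetilde\cD)=P(A_g\cap K)-J$.
By \eqref{eq:e3},
\[
P(A_g\cap K)\le J+o(1)d\le P(A_g\setminus K)+o(1)d .
\]
Hence $J\ge-o(1)d$ and $P(A_g\cap K)\le(\frac12+o(1))d$.
By \eqref{eq:heavy}, $\omega\ge d^{-2/3}$ on a subset of $A_g\setminus K$ of probability at least $d/5$.
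Thus
\[
-P(\psi u)=P(\nu_h\,\omega\one_{A_g\setminus K})+J\ge d^{1/3}/C .
\]
This contradicts \eqref{eq:small} once $L$ is a large enough constant.

\emph{Step 5: conclusion.}
Every $\delta$-fair $g$ with $R(g;D')\le R(h;D')$ therefore has $d(g)<s_0$.
If $\rho>0$, uniform convergence shows that, with probability tending to one, all such $g$ differ from $h$ on at most $\rho m$ samples.
If $\rho=0$, then $A_g\subseteq K$ by (R3).
All labels in $K$ agree with $h$, so the risk inequality implies that $A_g$ contains no sample.

By \eqref{eq:psi}, the first stage makes at most $mP(K)+2\varepsilon m=o(\sqrt m)+2L\Gamma_a\sqrt m$ flips in expectation.
Markov's inequality and \eqref{eq:S} complete the proof.
\end{proof}

The upper bound in Thm.~\ref{thm:1} is the case $v=n+1$, $(a,b)=(1,2)$.
Indeed, under (b) every model is perfectly fair and $q_z=\eta/p\in[\kappa,1/\kappa]$.
For $\rho=0$, regularity follows from Lem.~\ref{lem:reg}.
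Labels are changed only in $K$, which is empty if $\rho>0$ and contains $o(\sqrt m)$ samples with high probability otherwise.

\begin{remark}[Biased data]
The law is not confined to data on which every model is fair.
Replace (b) by the assumptions of Prop.~\ref{prop:2} with $(a,b)=(1,2)$.
Suppose also that $h$ and $h^*$ use only the first $\lceil n/2\rceil$ features, and that these features have the same law under every $P_z$.
The other features may be proxies for the groups $3,\dots,k$.
The upper bound is unchanged, and Sec.~\ref{sec:4a} applies to the first $\lceil n/2\rceil$ features.
So $N_\rho(h)$ still has order $\Gamma\sqrt m$.
\end{remark}

\begin{remark}[Larger tolerances]\label{rmk:tol}
The upper limit in \eqref{eq:tol} enters Prop.~\ref{prop:2} only through \eqref{eq:usetol}.
For $\rho>0$, any $\delta\le\sqrt{v/(m\pi_a)}$ is absorbed by the right side of \eqref{eq:e4}.
Prop.~\ref{prop:1} needs no upper limit on $\delta$.
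Hence, for two groups, $\rho>0$ and $n\ge2C_1$, Thm.~\ref{thm:1} holds for all tolerances up to the uniform convergence rate $\sqrt{n/(m\pi_1)}$.
\end{remark}

\section{Extension to Arbitrary Distributions and Learners}\label{sec:5}
We now drop the assumptions on $\cD$ and allow any $\delta\in[0,1]$.
Let $\cH$ be closed under $g\mapsto1-g$, and let $\overline\cH$ be its convex hull.
Members of $\overline\cH$ are randomized models, with risk $R(g;\cD)=\E|g(X)-Y|$.
A \emph{contrast} is a vector $w\in\R^k$ with $\sum_z\pi_zw_z=0$ and $\max_z|w_z|=1$.
Define
\[
\sigma_\delta=\min_{w\text{ contrast}}\Big\{\sup_{g\in\cH}\big|\E_\cD[Yw_Z\,g(X)]\big|+\delta\,\E_\cD\big[Y|w_Z|\big]\Big\}\in[0,2].
\]
It measures how well the models can detect the least detectable difference between the groups.

\begin{theorem}\label{thm:2}
Let $\varepsilon\in(0,1)$.

(i) Let $h\in\cH$ be $\kappa$-nontrivial and perfectly fair on $\cD$.
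There is a law $\cQ$ with feature marginal $P$ such that $h$ is perfectly fair on $\cD'=(1-\varepsilon)\cD+\varepsilon\cQ$, and every $g\in\overline\cH$ that is $\delta$-fair on $\cD'$ satisfies
\[
\kappa\,P|g-h|\le R(g;\cD')-R(h;\cD')+2\sigma_\delta/\varepsilon+2\delta .
\]

(ii) Let $\sigma_\delta>0$.
Let $\cD'$ be any distribution such that, for each $g\in\cH$, the laws of $(g(X),Y,Z)$ under $\cD$ and $\cD'$ are within $\varepsilon$ in total variation.
If $\hat g$ minimizes $R(\cdot\,;\cD')$ among the members of $\overline\cH$ that are $\delta$-fair on $\cD'$, then
\[
R(\hat g;\cD)\le R(g_0;\cD)+8\varepsilon/\sigma_\delta
\]
for every $g_0\in\overline\cH$ that is perfectly fair on $\cD$.
\end{theorem}

For small $\delta$, a budget much larger than $\sigma_\delta$ thus lets the attacker choose the output among the nontrivial fair models.
A budget much smaller than $\sigma_\delta$ cannot harm the accuracy of the learner in (ii).

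\begin{proof}
Write $\E$ and $\E'$ for expectation under $\cD$ and $\cD'$, and let $t'_g=\E'[g\mid Y=1]$.
The vector
\[
F(g)=\big(\E'[Y\one(Z=z)(g-t'_g)]\big)_z
\]
is linear in $g$, and its coordinates sum to zero.
The model $g$ is $\delta$-fair on $\cD'$ if and only if $|F(g)_z|\le\delta\pi'_z$ for all $z$, where $\pi'_z$ are the group masses of $\cD'$.

(i) Let $w$ attain $\sigma_\delta$.
After a change of sign, $w_a=1$ for some group $a$.
Let $e(x)=\Pr_\cD(Y=1\mid h(X)=h(x))$.
Under $\cQ$, let $X\sim P$, let $Y$ be Bernoulli with mean $e(X)$, and let $Z=a$.
We have $\E[Y-e]=\E[(Y-e)h]=0$.
So $h$ has the same true positive rate under $\cQ$ as under $\cD$, and it is perfectly fair on $\cD'$.

Using $p\,t'_g=(1-\varepsilon)\E[Yg]+\varepsilon\E[eg]$ and $\E[Yw_Z]=0$, we find
\[
w\cdot F(g)=(1-\varepsilon)\E[Yw_Zg]+\varepsilon\big(\E[eg]-p\,t'_g\big)=(1-\varepsilon)\big(\E[Yw_Zg]-\varepsilon\E[(Y-e)g]\big).
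\]
Consequently,
\begin{equation}\label{eq:amp}
R(g;\cQ)-R(g;\cD')=2(1-\varepsilon)\E[(Y-e)g]=\frac2\varepsilon\Big((1-\varepsilon)\E[Yw_Zg]-w\cdot F(g)\Big).
\end{equation}
This vanishes for $g=h$.
If $g$ is $\delta$-fair, then $|w\cdot F(g)|\le\delta(\E[Y|w_Z|]+\varepsilon)$, so \eqref{eq:amp} is at most $2\sigma_\delta/\varepsilon+2\delta$.
Finally, \eqref{eq:nontriv} gives $(2h-1)(2e-1)\ge\kappa$.
Hence $R(g;\cQ)-R(h;\cQ)\ge\kappa P|g-h|$, and (i) follows.

(ii) Put $s=4\varepsilon/\sigma_\delta$.
We may assume $s\le1/2$, since the bound is otherwise trivial.
We claim that $g=(1-s)g_0+sg_1$ is $\delta$-fair on $\cD'$ for some $g_1\in\overline\cH$.

If not, the convex set of the corresponding vectors $F(g)$ is disjoint from
\[
\mathcal B=\{b\in\R^k:\textstyle\sum_zb_z=0,\ |b_z|\le\delta\pi_z'\text{ for all }z\}.
\]
Separating them within the zero-sum subspace gives a nonconstant $w$ with $w\cdot F(g)\ge w\cdot b$ for all $g_1$ and all $b\in\mathcal B$.
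After adding a constant and rescaling, $w$ is a contrast for $\cD$.
The integrand $Yw_Z(g-t'_g)$ lies in $[-1,1]$, and $\E[Yw_Z]=\E[Yw_Zg_0]=0$.
Hence
\[
w\cdot F(g)\le s\,\E[Yw_Zg_1]+2\varepsilon .
\]
Let $\bar s$ be the average of $\operatorname{sgn}w_z$ with weights $\pi'_z$, and take $b_z=\frac\delta2\pi'_z(\operatorname{sgn}w_z-\bar s)$.
Then $b\in\mathcal B$.
Since $Yw_Z(\operatorname{sgn}w_Z-\bar s)\in[0,2]$, we have $w\cdot b\ge\frac\delta2\E[Y|w_Z|]-\varepsilon$.
Taking the infimum over $g_1$ and using closure under complements gives
\[
s\sup_{g_1\in\cH}\big|\E[Yw_Zg_1]\big|+\tfrac\delta2\,\E[Y|w_Z|]\le3\varepsilon .
\]
The left side is at least $s\sigma_\delta=4\varepsilon$, a contradiction.

For the $g$ in the claim, $R(\hat g;\cD)\le R(g;\cD)+2\varepsilon\le R(g_0;\cD)+s+2\varepsilon$.
As $\sigma_\delta\le2$, we have $2\varepsilon\le s$, and (ii) follows.
\end{proof}

Identity \eqref{eq:amp} explains the vulnerability.
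When $\sigma_\delta\ll\varepsilon$, the poisoned risk of every fair model is close to its risk on the forged data alone, although the forged data have weight only $\varepsilon$.
Contrasting the smallest group with the rest gives $\sigma_\delta\le3\pi_1$.
The sensitivity to rare groups studied in~\cite{konstantinov,blum} is therefore one way for $\sigma_\delta$ to be small.
The following corollary describes another, which does not require any group to be rare.

\begin{corollary}\label{cor:1}
Let $\cH$ be the class of linear classifiers.

(i) Suppose that $P_1,\dots,P_k$ are linearly dependent.
Consider any algorithm with the following guarantee on every distribution with group masses at least $\pi_1/2$.
From $m$ samples it outputs, with probability at least $1-\zeta$, a $\delta_m$-fair model $g:\R^n\to[0,1]$ whose risk exceeds that of each perfectly fair member of $\cH$ by at most $\delta_m$.
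Let $h\in\cH$ be $\kappa$-nontrivial and perfectly fair on $\cD$, and suppose that $0<\varepsilon:=5\delta_m/(\kappa\rho)\le1/2$.
Then an attack with at most $\varepsilon m$ expected flips makes $P|g-h|\le\rho$ with probability at least $1-\zeta$.

(ii) Suppose that $P_1,\dots,P_k$ are linearly independent.
Then $\sigma_0>0$.
After any $N$ flips, FERM over $\overline\cH$ with any tolerance has excess risk at most $8N/(m\sigma_0)+o_{\Pr}(1)$ over the best perfectly fair member of $\overline\cH$.
\end{corollary}

\begin{proof}
(i) The coefficients of a relation $\sum_zc_zP_z=0$ sum to zero.
So a multiple $w$ of $(c_z/\pi_z)_z$ is a contrast, and $\E[Yw_Zg]=0$ for every bounded measurable $g$.
The proof of Thm.~\ref{thm:2}-(i) then applies to all $g:\R^n\to[0,1]$, with $\delta_m$ in place of both $\delta$ and $\sigma_\delta$.
Independently for each sample, with probability $\varepsilon$, redraw $(y,z)$ from $\cQ$ given $x$.
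This produces an i.i.d.\ sample from $\cD'$.
The guarantee of the algorithm on $\cD'$ gives $\kappa P|g-h|\le3\delta_m+2\delta_m/\varepsilon\le\kappa\rho$.

(ii) By the Cram\'er--Wold theorem, a nonzero finite signed measure cannot vanish on all halfspaces.
The set of contrasts is compact, so $\sigma_\delta\ge\sigma_0>0$.
By uniform convergence, Thm.~\ref{thm:2}-(ii) applies to the poisoned training set with $\varepsilon=N/m+o_{\Pr}(1)$.
\end{proof}

Standard fair learners have $\delta_m=O(m^{-1/2})$~\cite{agarwal18,donini}, so in case (i) they are taken over by $O(\sqrt m)$ flips.
This attacker does not choose which samples to corrupt.
The attack is therefore available to a data contributor who holds a random $\varepsilon$-share of a pooled training set.

\section{Conclusion}\label{sec:6}
We determined, up to constants, the number of flips that force a target on fair linear classification when the groups share a feature distribution.
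It grows as the square root of the sample size, while the unconstrained learner resists a linear number of flips.
For general data, the transition between resistance and takeover occurs at a corruption rate of order $\sigma_\delta$.

Some questions remain.
Thm.~\ref{thm:1} is asymptotic: its constants are free of $n$, $k$ and the density, but the sample size from which it holds is not.
The regime in which $m$ is proportional to $n$ is open, as is the sharp dependence on $\kappa$ and $\rho$.
The defense in Thm.~\ref{thm:2} uses randomized models, and we do not have a corresponding characterization for deterministic learners on arbitrary data.

\appendix
\section{Proof of Lemma~\ref{lem:reg}}\label{sec:A}
The argument adapts the localization of~\cite{balcan} to halfspaces that need not pass through the origin.
Here $c$ and $C$ depend only on $\kappa$.
After an affine change of variables, $P$ is isotropic.
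We use the following facts from~\cite[Sec.~5]{lv}.
\begin{itemize}
\item Marginals of $P$ are isotropic and log-concave.
\item An isotropic log-concave density on $\R$ is at most $1$. On $\R^2$, it is at least a positive absolute constant on the disc of radius $1/9$ about the origin.
\item A log-concave random vector $\xi$ satisfies $\Pr\big(|\xi|>s(\E|\xi|^2)^{1/2}\big)\le e^{1-s}$.
\end{itemize}
After a rotation, and after complementing all models if necessary, $h$ is defined by $\ell(x)=x_1-b$ with $b\ge0$.

\emph{Claim.} There is $c_0\in(0,1)$, depending only on $\kappa$, such that every linear classifier $g$ with $d(g)<c_0$ is defined by $\ell+\varphi$ for an affine $\varphi$ with $\|\varphi\|_{L^2(P)}\le Cd(g)$.

To prove the claim, project onto a plane containing the normals of $g$ and $h$.
If $n=1$, first append an independent Gaussian coordinate.
Let $f$ be the resulting density.
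The planar set $\{x_1\ge b+\kappa/2,\ |x|\le C\}$ has probability at least $\kappa/4$, so it contains a point $y$ with $f(y)\ge c$.
By log-concavity, $f\ge c$ on the convex hull of $y$ and the disc of radius $1/9$.
This hull contains the disc with center $(b/y_1)y$ and radius $(1-b/y_1)/9\ge c$.
That center lies on $\{\ell=0\}$.

Translate and rescale so that this disc becomes the unit disc in coordinates $(\xi_1,\xi_2)$, with $\ell$ a positive multiple of $\xi_1$.
Let $g$ be defined by $a_0+a_1\xi_1+a_2\xi_2$.
The part of $A_g$ in the disc has area at most $Cd(g)$.
This area is continuous in $(a_0,a_1,a_2)$ on the unit sphere, and it vanishes only at $(0,1,0)$.
By compactness, if $c_0$ is small enough then $a_1>4(|a_0|+|a_2|)$.
Rescale so that $a_1=1$.
The area is then at least
\[
\int_{-1/2}^{1/2}|a_0+a_2\xi_2|\,d\xi_2\ge\max\{|a_0|,|a_2|/4\}.
\]
Returning to the original coordinates proves the claim.

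Let $0<d=d(g)<c_0$.
On $A_g$ we have $|\ell|\le|\varphi|$.
By the tail bound, outside a set of probability $d/4$,
\[
|\varphi|\le Cd\,(1+\log(4/d))\le C_2d^{9/10},
\]
where $C_2$ depends only on $\kappa$.
Define $r=\min\{c_0,(|\ell|/C_2)^{10/9}\}$.
Then (R2) holds for such $g$, and it is trivial if $d=0$ or $d\ge c_0$.
For $s<c_0$, the bound on one-dimensional densities gives $P(r\le s)\le2C_2s^{9/10}$.
So (R1) holds with $\Lambda=\max\{2C_2,c_0^{-9/10}\}$.

Finally, isotropy gives $|\varphi(x)|\le\|\varphi\|_{L^2(P)}(1+|x|)$.
For $s<c_0$ we may therefore take $K_s=\{|\ell(x)|\le Cs(1+|x|)\}$, and for larger $s$ we take $K_s=\R^n$.
The event $|X|>\sqrt n\,(1+\log(1/s))$ has probability at most $s$.
Hence $P(K_s)=O(\sqrt n\,s\log(1/s))$ as $s\to0$, which proves (R3). \qed

\end{document}
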